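\documentclass[11pt]{article}
\usepackage{fullpage,parskip,natbib,amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\V{\mathbb{V}}
\def\PP{\mathbb{P}}
\def\N{\mathcal{N}}
\def\SNR{\mathrm{SNR}}
\def\KL{\mathrm{KL}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Wasserstein and Bures-Wasserstein Gradients of the Importance-Weighted
ELBO: Signal-to-Noise Ratios without Moment Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The importance-weighted evidence lower bound (IW-ELBO) tightens as the number
$K$ of importance samples grows, but its gradient may become harder to estimate.
Jiang, Matsubara and Tran proved that the Wasserstein gradient estimator has a
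signal-to-noise ratio (SNR) of $\Omega(\sqrt K)$ if the weights have finite
moments of orders $4$ and $-12$. Under further conditions they obtained
$\Omega(1)$ for the Bures-Wasserstein (BW) gradient. This paper determines the
SNR of the Wasserstein estimator for every weight distribution. The bound is
two-sided, holds at finite $K$ with absolute constants, and is asymptotically
exact. It shows that the rate $\sqrt K$ holds if and only if the weights have
finite variance, and it gives the rate for heavy-tailed weights and in growing
dimension. We then construct an unbiased estimator of the same gradient that
attains $\Omega(\sqrt K)$ for every variational density, using $O(K)$ target
evaluations and a mild tail condition on the posterior. For smooth posteriors,
its BW version attains $\sqrt K$ up to logarithmic factors at every Gaussian
with at most one exception, including Gaussians at which the SNR of the
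existing BW and doubly-reparameterized estimators tends to zero.
\end{abstract}

\section{Introduction}

Variational inference (VI) replaces an intractable posterior by a tractable
density, which is fitted by stochastic gradient ascent on a lower bound for the
evidence. The IW-ELBO \citep{Burda2016,Domke2018} tightens this bound by
averaging $K$ importance weights. The tighter bound is useful only if its
gradient can be estimated accurately, and \citet{Rainforth2018} found that the
SNR of the usual reparameterized estimator decays like $K^{-1/2}$.

\citet{Jiang2026} studied this question in Wasserstein geometry. Let $w$ be the
importance weight and $M$ the number of independent replicates. Their Theorem~1
states that the natural estimator of the Wasserstein gradient satisfies
\begin{equation}\label{eq:source}
\SNR=\Omega(\sqrt{MK})\qquad\text{if}\qquad
\E w^4<\infty\quad\text{and}\quad\E w^{-12}<\infty .
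\end{equation}
For the BW gradient, which is the one used in Gaussian VI, their Proposition~3
gives $\Omega(\sqrt M)$ under further moment and non-vanishing conditions.

These assumptions are restrictive. For the posterior $\N(0,1)$ and the
approximation $\N(0,\sigma^2)$, those in \eqref{eq:source} hold only when
$3/4<\sigma^2<13/12$. For the banana-shaped target used by \citet{Jiang2026},
both fail at every Gaussian. A principal reason for using the IW-ELBO is to
correct approximations whose tails are too light, and these are the
approximations with heavy-tailed weights. We therefore develop a theory that
needs no moment conditions on the weights. It has four parts.

\paragraph{Exact Signal-to-Noise Ratio}
Theorem~\ref{thm:main} expresses the SNR through the variance of one bounded
function of one weight. The relative error is controlled by a divergence that
tends to zero in every model. This gives a necessary and sufficient condition
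for the rate in \eqref{eq:source}, sharp asymptotics for heavy tails, and the
exact exponent for product models in growing dimension.

\paragraph{The Rate $\sqrt K$ for Every Variational Density}
No unbiased estimator that accesses the variational density only through its
draws has a better rate (Proposition~\ref{prop:optimal}). We pass this barrier by
coupling the draws with a heavy-tailed reference density
(Theorem~\ref{thm:coupled}). The objective and its gradient are unchanged.

\paragraph{A Growing SNR for the BW Gradient}
Theorem~\ref{thm:bw} raises the BW rate from $\Omega(\sqrt M)$ to $\sqrt{MK}$,
up to logarithmic factors. These factors disappear if $w$ has a finite moment of
some order above two. The size of the signal is bounded below in the proof,
rather than assumed.

\paragraph{Extension to Generalized Bounds}
Theorem~\ref{thm:vr} gives the exact SNR for the variational R\'enyi
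importance-weighted autoencoder (VR-IWAE) bound of \citet{Daudel2023}.

Apart from \citet{Jiang2026}, the closest work is \citet{DaudelRoueff}. Their
Theorem~1 gives the asymptotic mean and variance of a ratio
$\overline X_N/\overline w_N^{\,\mu}$ of sample means when $X$ and $w$ are square
integrable and $w$ has some finite negative moment. With $X=1$ and $\mu=2$, it
yields the constant in our Corollary~\ref{cor:fixed}(ii), under those assumptions
and up to one term in the denominator. With $X=w^2\partial\log w$, it yields the
rate $\sqrt K$ for the doubly-reparameterized estimator of \citet{Tucker2019},
under a fourth-moment type condition. It does not give these rates for weights
of infinite variance or weights without negative moments, and it is not a
finite-$K$ bound. \citet{DaudelTranZhang} analyze score-function estimators
under moment conditions. High-dimensional regimes for Euclidean gradients are
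studied by \citet{Geffner2021}, \citet{DaudelRoueff} and \citet{Andrade2026}.
Our estimator combines several known ideas: defensive importance sampling
\citep{Hesterberg1995}, overdispersed proposals for VI gradients
\citep{Ruiz2016}, maximal coupling \citep{Lindvall1992}, averaging over
acceptance decisions \citep{Casella1996}, and the reuse of weights in
overlapping batches \citep{Burroni2023}.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} states the main
results, and Section~\ref{sec:examples} applies them to three models.
Section~\ref{sec:vr} treats the VR-IWAE bound, and Section~\ref{sec:conclusion}
concludes. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Setup and Notation}
Let $\pi(z)=p(x,z)/p(x)$ be the posterior density on $\R^d$. The variational
density $q$ satisfies $\pi\ll q$ and defines a different distribution from
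$\pi$. Put $w(z)=p(x,z)/q(z)$ and $W(z)=\pi(z)/q(z)$, both taken to be zero where
$q=0$. Without an argument, $W$ means $W(Z)$ with $Z\sim q$. Thus $\E W=1$ and
\[
\chi^2:=\chi^2(\pi\|q)=\V(W)\in(0,\infty].
\]
For independent $z_1,z_2,\ldots\sim q$, write $W_i=W(z_i)$ and
$T_j=W_1+\dots+W_j$. For a random scalar or vector $X$, define
$\SNR(X)=\|\E X\|/(\E\|X-\E X\|^2)^{1/2}$. Matrices carry the Frobenius norm, and
$\langle z\rangle:=1+\|z\|$.

\subsection{Wasserstein Gradient of the IW-ELBO}

The IW-ELBO is $\E\log\{K^{-1}\sum_{i=1}^Kw(z_i)\}$. By Proposition~1 of
\citet{Jiang2026}, its coordinatewise Wasserstein gradient is
\begin{equation}\label{eq:G}
G_K(z)=\Phi_K(W(z))\,\nabla\log w(z),\qquad
\Phi_K(v):=\E\Big[\Big(\frac{v}{v+T_{K-1}}\Big)^2\Big].
\end{equation}
We take \eqref{eq:G} as the quantity to be estimated. Their estimator
$g^r_{M,K}(z)$ of its $r$-th coordinate is the average of $M$ independent
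copies of
\begin{equation}\label{eq:g}
\Big(\frac{w(z)}{w(z)+\sum_{i=1}^{K-1}w(z_i)}\Big)^2\partial_r\log w(z).
\end{equation}
In pointwise statements we assume that $w(z)>0$ and that $\partial_r\log w(z)$
exists and is non-zero, so that the SNR is defined.

\subsection{Bures-Wasserstein Gradient}

Let $q=\N(m,\Sigma)$ and $s(z)=\Sigma^{-1}(z-m)$. The BW gradient is the
$L^2(q)$ projection of $G_K$ onto the maps $z\mapsto a+S(z-m)$ with $S$
symmetric \citep{Lambert2022}. Its coefficients are
\begin{equation}\label{eq:bw}
a_*=\E[G_K(Z)],\qquad S_*=\E[G_K(Z)s(Z)^\top].
\end{equation}
This matrix is symmetric because $G_K$ is a gradient; see \eqref{eq:stein}
below. Gaussian integration by parts turns it into the expression
$\E[\nabla G_K(Z)]$ of \citet{Jiang2026}.

\section{Signal-to-Noise Ratio without Moment Conditions}\label{sec:main}

We first determine the SNR of \eqref{eq:g}. We then introduce estimators that
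remain accurate when the weights are heavy-tailed.

\subsection{Exact Signal-to-Noise Ratio of the Wasserstein Gradient}

Fix a location $z$, and put $v=W(z)$ and $b=v+K-1$. The main quantity is
\[
\Delta_K(z):=(K-1)\,\V\Big[\Big(1+\frac{W-1}{b}\Big)^{-2}\Big].
\]
It adds up the noise obtained by letting one weight vary while the others are
held at their mean. The error and the range of validity are described by
\[
D_K:=\int\frac{(\pi-q)^2}{\pi+Kq}=\E\Big[\frac{(W-1)^2}{K+W}\Big],\qquad
L:=\min\big\{\lambda\ge1:\ \E\min(W,\lambda)\ge\tfrac12\big\}.
\]
All three quantities are finite in every model. The variable averaged in $D_K$
is at most $|W-1|$, so $D_K\le2$ and $D_K\to0$ as $K\to\infty$. Also
$D_K\le\chi^2/K$. The number $L$ is at most the larger of one and the median of
$W(Z)$ under $Z\sim\pi$, which is the sample-size scale identified by
\citet{Chatterjee2018}.

\begin{theorem}[Exact SNR]\label{thm:main}
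There is an absolute constant $C_0$ such that, for all $d$, $\pi$, $q$, $z$,
$M$ and all $K$ satisfying
\begin{equation}\label{eq:B}
K\ge160\,L\log\big(e+K/W(z)\big),
\end{equation}
we have
\begin{equation}\label{eq:main}
\frac{1}{1+C_0D_K}\cdot\frac{M}{\Delta_K(z)}
\ \le\ \SNR\big(g^r_{M,K}(z)\big)^2\ \le\
(1+C_0D_K)\,\frac{M}{\Delta_K(z)}.
\end{equation}
Moreover, $\Delta_K(z)\le5\min\{\chi^2/K,\ K^{1-\gamma}\E W^\gamma\}$ for all
$K\ge160$ and $\gamma\in[1,2]$.
\end{theorem}

In a fixed model, \eqref{eq:B} holds for all large $K$. The theorem therefore
gives the asymptotic SNR in every case.

\begin{corollary}\label{cor:fixed}
Fix $\pi$, $q$ and $z$, and write $\SNR_K=\SNR(g^r_{M,K}(z))$. As $K\to\infty$:
\begin{itemize}
\item[(i)] $\SNR_K\sim\sqrt{M/\Delta_K(z)}$, and this tends to infinity.
\item[(ii)] $\SNR_K/\sqrt{MK}\to1/(2\sqrt{\chi^2})$, where $1/\infty=0$. In
particular, $\SNR_K=\Omega(\sqrt{MK})$ if and only if $\E w^2<\infty$.
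\item[(iii)] With $\gamma_*=\sup\{\gamma\ge1:\E W^\gamma<\infty\}$,
\[
\liminf_{K\to\infty}\frac{\log(\SNR_K/\sqrt M)}{\log K}
=\frac{\min(\gamma_*,2)-1}{2}.
\]
\item[(iv)] If $\PP(W>t)$ is regularly varying with index $-\gamma$, where
$1\le\gamma<2$, then
\[
\SNR_K^2\sim\frac{6}{(6+\gamma)\Gamma(2-\gamma)\Gamma(2+\gamma)}\cdot
\frac{M}{K\,\PP(W>K)}.
\]
\end{itemize}
\end{corollary}

\begin{remark}[The Logarithm in \eqref{eq:B} Is Needed]
The SNR depends only on $M$, $K$, $v$ and the law of $W$. Let $v=1$, and let $W$
equal $\lambda$ with probability $1/\lambda$ and zero otherwise. Take
$K-1=\lceil\lambda\log\lambda\rceil$ and let $\lambda\to\infty$. Then
$L=\lambda/2$, so $K\sim2L\log(e+K/v)$. The variable $(1+T_{K-1})^{-2}$ equals
one with probability asymptotic to $1/\lambda$, and is otherwise at most
$\lambda^{-2}$. Hence $\SNR^2\sim M/\lambda\to0$, whereas
$1/\Delta_K\ge(\log\lambda)/5\to\infty$.
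\end{remark}

The slower rates in Corollary~\ref{cor:fixed} cannot be repaired by processing
the same draws more cleverly. The next result is proved by a classical
information inequality, whose variance bound is the projection bound of
\citet{Hoeffding1948}. By Theorem~\ref{thm:main}, the estimator \eqref{eq:g}
attains it asymptotically in every model.

\begin{proposition}[Optimality]\label{prop:optimal}
Pair each density $q'$ such that $q'/q$ is bounded away from $0$ and $\infty$
with the unnormalized target $wq'$, so that the weight function is still $w$.
Let $U$ be a function of $M(K-1)$ independent draws from $q'$. Suppose that the
same function $U$ is unbiased for the $r$-th coordinate of the Wasserstein
gradient at $z$ for every such $q'$. If \eqref{eq:B} holds, then at $q'=q$,
\[
\SNR(U)^2\le(1+C_0D_K)\,M/\Delta_K(z).
\]
\end{proposition}

\subsection{A Coupled Estimator of the Wasserstein Gradient}

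In VI the density $q$ is known, and we can use it to escape
Proposition~\ref{prop:optimal}. Choose a reference density $h\ne q$ with heavy
tails, and set
\[
\beta(y)=\min\{1,q(y)/h(y)\},\qquad \tau=\int(q-h)_+,\qquad
\rho=\int\frac{\pi^2}{\max(q,h)}.
\]
Algorithm~\ref{alg} builds $K$ batches from one pool of $2(K-1)$ points. Since
$h\beta+(q-h)_+=q$, each batch is an exact i.i.d.\ sample from $q$. Regions of
large weight are well represented in the pool, although each batch uses them
rarely. Averaging over the batches then removes most of the noise they cause.

\begin{algorithm}[h]
\caption{Coupled weight sums}\label{alg}
For $i=1,\dots,K-1$, independently draw $y_i\sim h$ and
$y_i'\sim(q-h)_+/\tau$\;
Evaluate $w(y_i)$ and $w(y_i')$\;
Independently for each $i$ and $j=1,\dots,K$, set $z_{ij}=y_i$ with probability
$\beta(y_i)$, and $z_{ij}=y_i'$ otherwise\;
Return $t_j=\sum_{i=1}^{K-1}w(z_{ij})$ for $j=1,\dots,K$\;
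\end{algorithm}

The algorithm uses $2(K-1)$ target evaluations and $O(K^2)$ scalar operations.
To draw $y_i'$, propose from $q$ and accept with probability $(1-h/q)_+$. This
takes $1/\tau$ trials on average and does not involve the target. Let
$\widetilde g^{\,r}_{M,K}(z)$ be the average of $M$ independent copies of
\[
\frac1K\sum_{j=1}^K\Big(\frac{w(z)}{w(z)+t_j}\Big)^2\partial_r\log w(z).
\]

\begin{theorem}[Coupled Wasserstein Gradient]\label{thm:coupled}
The estimator $\widetilde g^{\,r}_{M,K}(z)$ is unbiased, and its variance is at
most that of $g^r_{M,K}(z)$. If \eqref{eq:B} holds, then
\[
\SNR\big(\widetilde g^{\,r}_{M,K}(z)\big)^2\ge
\frac{MK}{(1+C_0D_K)(9\rho+3)}.
\]
In particular, if $\int\pi^2/h<\infty$, the SNR is $\Omega(\sqrt{MK})$ for every
$q$.
\end{theorem}

The last condition does not involve $q$. It holds when $h$ is a proper prior
and the likelihood is bounded. It also holds when $h$ is a multivariate Cauchy
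density and $\pi$ is bounded with a finite moment of order $d+1$. This includes
every log-concave posterior.

\subsection{Growing Signal-to-Noise Ratio of the BW Gradient}

Let $q=\N(m,\Sigma)$, let $h$ be the Cauchy density with location $m$ and scale
matrix $\Sigma$, and put $\nu=(q+h)/2$. Define
\[
f(z)=\Big(\nabla\log w(z),\
\tfrac12\big\{\nabla\log w(z)\,s(z)^\top+s(z)\nabla\log w(z)^\top\big\}\Big).
\]
Draw $u_1,\dots,u_K$ i.i.d.\ from $\nu$, independently of Algorithm~\ref{alg}.
Our estimator $\widetilde g^{\,\mathrm{BW}}_{M,K}$ of $(a_*,S_*)$ is the average
of $M$ independent copies of
\begin{equation}\label{eq:bwest}
\frac1K\sum_{j=1}^K\frac{q(u_j)}{\nu(u_j)}
\Big(\frac{w(u_j)}{w(u_j)+t_j}\Big)^2f(u_j).
\end{equation}
One copy needs fewer than $3K$ target evaluations, $K$ gradients and no
Hessian. It can be inserted directly in the BW update of \citet{Jiang2026}.

Single coordinates of $(a_*,S_*)$ may vanish by symmetry, so we consider the SNR
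of the whole vector. Call a Gaussian $q$ \emph{$\chi^2$-optimal} if
$\chi^2(\pi\|q)<\chi^2(\pi\|q')$ for every other non-degenerate Gaussian $q'$.
At most one Gaussian has this property.

\begin{theorem}[Coupled BW Gradient]\label{thm:bw}
Suppose that $\log\pi\in C^1(\R^d)$, that
$\|\nabla\log\pi(z)\|=O(\langle z\rangle^k)$ for some $k\ge1$, and that
$\int\pi(z)^2\langle z\rangle^{d+1}dz<\infty$. Put $t=(k+1)(d+2)+1$. Then
$\widetilde g^{\,\mathrm{BW}}_{M,K}$ is unbiased. At every non-degenerate
Gaussian $q$ that is not $\chi^2$-optimal,
\[
\SNR\big(\widetilde g^{\,\mathrm{BW}}_{M,K}\big)
=\Omega\big(\sqrt{MK}\,(\log K)^{-t/4}\big).
\]
If also $\E w^{2+\epsilon}<\infty$ for some $\epsilon>0$, the SNR is
$\Omega(\sqrt{MK})$. The implied constants depend on $\pi$ and $q$.
\end{theorem}

The conditions on $\pi$ hold for Gaussian mixtures, logistic regression with a
Gaussian prior, and the banana-shaped density. They thus cover every target
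considered by \citet{Jiang2026}.

\section{Examples and Applications}\label{sec:examples}

\subsection{An Underdispersed Gaussian Approximation}

Let $\pi=\N(0,1)$ and $q=\N(0,\sigma^2)$ with $\sigma^2<1$. Put
$\lambda=\sigma^{-2}-1$, $\gamma=1/(1-\sigma^2)$ and $\omega_i=W_i/T_K$. For
$M=1$, the estimator of $S_*$ in \citet{Jiang2026} is $\widehat S_K$, where
\[
\widehat S_i=\partial_{z_i}(\omega_i^2\lambda z_i)
=\lambda\omega_i^2+2\lambda^2z_i^2\omega_i^2(1-\omega_i).
\]
Two natural alternatives are the average $K^{-1}\sum_i\widehat S_i$ and the
doubly-reparameterized estimator $(\lambda/\sigma)\sum_i\omega_i^2z_i^2$ of the
derivative in $\sigma$.

\begin{proposition}\label{prop:gauss}
If $\sigma^2<3/4$, then
$\SNR(\widehat S_K)\le K^{-\min(\gamma,4-\gamma)/2+o(1)}\to0$. If
$\sigma^2<2/3$, the SNR of each alternative is at most
$K^{-\min(\gamma-1,3-\gamma)/2+o(1)}\to0$.
\end{proposition}

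Thus the moment conditions cannot simply be dropped for these estimators. In
contrast, Theorem~\ref{thm:bw} gives $\Omega(\sqrt K)$ for $1/2<\sigma^2<1$, and
the same rate up to logarithms for all $0<\sigma^2<1$.

\subsection{The Banana-Shaped Distribution}

For $d\ge2$ and $B>0$, let
\[
\pi(z)\propto\exp\Big\{-\frac{z_1^2}{200}-\frac{(z_2+Bz_1^2-100B)^2}{2}
-\sum_{i\ge3}\frac{z_i^2}{2}\Big\},
\]
where subscripts now denote coordinates. Let $q$ be any non-degenerate Gaussian.
Consider the tube on which $|z_2+Bz_1^2-100B|\le1$ and $|z_i|\le1$ for $i\ge3$.
There $-\log\pi=O(z_1^2)$ as $|z_1|\to\infty$, while $-\log q$ is of order
$z_1^4$. Hence $\E W^\gamma=\int\pi^\gamma q^{1-\gamma}=\infty$ for every
$\gamma>1$. On a tube around the first axis the two orders are exchanged, so
$\E W^{-\epsilon}=\infty$ for every $\epsilon>0$.

By Corollary~\ref{cor:fixed}, the SNR of \eqref{eq:g} tends to infinity but is
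not $\Omega(K^\epsilon)$ for any $\epsilon>0$. Theorem~\ref{thm:coupled} restores
the rate $\sqrt K$. No Gaussian is $\chi^2$-optimal here, so
Theorem~\ref{thm:bw} applies at all of them.

\subsection{Scaling to High Dimensions}

Since its constants are absolute, Theorem~\ref{thm:main} also applies when the
model changes with $K$.

\begin{corollary}\label{cor:dim}
Let $\pi=\pi_1^{\otimes d}$ and $q=q_1^{\otimes d}$, where $\pi_1\ne q_1$ are
positive densities. Suppose that
$\Lambda(\gamma)=\log\int\pi_1^\gamma q_1^{1-\gamma}$ is finite for some
$\gamma>2$. Let $K=\lceil e^{\kappa d}\rceil$ with $\kappa>\KL(\pi_1\|q_1)$, and
let the locations satisfy $e^{-O(d)}\le W(z)\le K$. Then
\[
\lim_{d\to\infty}\frac1d\log\frac{\SNR(g^r_{M,K}(z))^2}{M}
=\max_{1\le\gamma\le2}\{(\gamma-1)\kappa-\Lambda(\gamma)\}>0 .
\]
\end{corollary}

The fixed-model formula $MK/(4\chi^2)$ suggests the exponent
$\kappa-\Lambda(2)$. This is correct only when $\kappa\ge\Lambda'(2)$. For
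$\KL(\pi_1\|q_1)<\kappa<\Lambda(2)$, that formula predicts an exponentially small
SNR, while the true SNR is exponentially large. An exponent of the same form
occurs in channel resolvability \citep{Parizi2017}.

\section{Extension to the VR-IWAE Bound}\label{sec:vr}

For $\alpha\in(0,1)$, the VR-IWAE bound is
$(1-\alpha)^{-1}\E\log\{K^{-1}\sum_iw(z_i)^{1-\alpha}\}$. The Wasserstein gradient
estimator $g^r_{\alpha,M,K}(z)$ of \citet{Jiang2026} averages $M$ independent
copies of
\[
\{\alpha\omega+(1-\alpha)\omega^2\}\,\partial_r\log w(z),\qquad
\omega=\frac{w(z)^{1-\alpha}}{w(z)^{1-\alpha}+\sum_{i<K}w(z_i)^{1-\alpha}}.
\]
Their Theorem~2 gives the rate $\Omega(\sqrt{MK})$ under moments of orders
$4(1-\alpha)$ and $-12(1-\alpha)$. In this section, define $v$, $b$, $L$, $D_K$
and condition \eqref{eq:B} with $W$ replaced by
$W_\alpha=w^{1-\alpha}/\E w^{1-\alpha}$. Put
\[
\theta=\frac{\alpha b}{\alpha b+(1-\alpha)v},\qquad
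\varphi_\theta(u)=\theta u^{-1}+(1-\theta)u^{-2}.
\]

\begin{theorem}\label{thm:vr}
Under \eqref{eq:B}, the bounds \eqref{eq:main} hold for $g^r_{\alpha,M,K}(z)$
with $\Delta_K(z)$ replaced by $(K-1)\V[\varphi_\theta(1+(W_\alpha-1)/b)]$. In a
fixed model,
\[
\SNR\big(g^r_{\alpha,M,K}(z)\big)/\sqrt{MK}\to\V(W_\alpha)^{-1/2}.
\]
The rate is therefore $\Omega(\sqrt{MK})$ if and only if
$\E w^{2(1-\alpha)}<\infty$, which always holds for $\alpha\ge1/2$.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

We have determined the SNR of the Wasserstein gradient estimator of the IW-ELBO
for arbitrary weights. It always diverges with $K$, and it does so at the rate
$\sqrt K$ exactly when the weights have finite variance. Coupling with a
heavy-tailed density recovers this rate without that condition, and nearly
recovers it for the BW gradient.

Several questions remain. The constant $C_0$ from our proof is large, and we have
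not optimized it. Theorem~\ref{thm:bw} concerns a fixed Gaussian, and the power
of its logarithm grows with the dimension. We have not studied the convergence
of the resulting optimization algorithm or its empirical performance.

\clearpage
\appendix
\begin{center}\LARGE\textbf{Appendix}\end{center}

\section{Proofs}

We use two standard facts. First, let $F$ be a square-integrable function of
independent variables $\xi_1,\dots,\xi_n$, and let each $F_i$ be a
square-integrable function that does not depend on $\xi_i$. Then
\begin{equation}\label{eq:ES}
\sum_i\V\big(\E[F\mid\xi_i]\big)\le\V(F)
\le\sum_i\E\,\V\big(F\mid(\xi_j)_{j\ne i}\big)\le\sum_i\E(F-F_i)^2 .
\end{equation}
The first inequality is Bessel's inequality for the Hoeffding projections. The
others are the Efron--Stein inequality \citep[Theorem~3.1]{BLM}. Second, a sum of
independent $[0,1]$-valued variables with total mean $\mu$ is at most $\mu/2$
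with probability at most $e^{-\mu/8}$ (Chernoff's bound).

Throughout, we write
\[
c=b-1=v+K-2,\qquad A_j=\frac{v+T_j}{v+j},\qquad \eta(u)=1-(1+u)^{-2}.
\]
Note that $\E A_j=1$. On $[0,\infty)$, the function $\eta$ is $2$-Lipschitz and
\begin{equation}\label{eq:eta}
\tfrac34\min(1,u)\le\eta(u)\le\min(1,2u).
\end{equation}

\subsection{Two Lemmas}

The first lemma replaces the negative moment assumptions.

\begin{lemma}\label{lem:inverse}
Assume \eqref{eq:B}, and put $C_1=5^8+1$ and $C_0=84C_1$.
\begin{itemize}
\item[(a)] For $K-3\le j\le K-1$, we have $\PP(T_j<K/5)\le e^{-K/(20L)}$ and
$\E[\max\{1,b/(v+T_j)\}^8]\le C_1$.
\item[(b)] For $j\in\{K-2,K-1\}$, we have $\E A_j^{-6}\le1+C_0D_K$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $K\ge160$, we have $j\ge4K/5$. The variables $\min(W_i,L)/L$, $i\le j$,
lie in $[0,1]$ and have total mean $\mu\ge2K/(5L)$. If $T_j<K/5$, their sum is
below $\mu/2$, so Chernoff's bound gives the first claim. The maximum in the
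second claim is at most $5$ when $T_j\ge K/5$, and is always at most $1+K/v$.
Finally, $(1+K/v)^8e^{-K/(20L)}\le1$ by \eqref{eq:B}.

(b) Put $n=v+j$, $B=(v+T_{j-1})/n$ and $R=\max\{1,b/(v+T_{j-1})\}$. Then
$B\ge1/R$, and $(B,R)$ is independent of $W_j$. Convexity gives
$A_j^{-6}-1\le6A_j^{-7}(1-A_j)$. Since $1-A_j=n^{-1}\sum_{i\le j}(1-W_i)$,
exchangeability and $\E(1-W_j)=0$ give
\[
\E A_j^{-6}-1\le\frac{6j}{n}\,
\E\Big[(1-W_j)\big\{(B+W_j/n)^{-7}-(B+1/n)^{-7}\big\}\Big].
\]
For $0<x\le y$ we have $x^{-7}-y^{-7}\le7x^{-7}(y-x)/y$. The smaller of the two
arguments above is at least $1/R$, and the larger is at least $(1+W_j/n)/R$. The
term in braces is therefore at most $7R^8|W_j-1|/(n+W_j)$ in absolute value.
Using $j\le n$, $n\ge K/2$ and part (a), we obtain
\[
\E A_j^{-6}-1\le42\,\E R^8\ \E\Big[\frac{(W-1)^2}{n+W}\Big]\le84C_1D_K.
\qedhere
\]
\end{proof}

The second lemma shows that the lower and upper bounds in \eqref{eq:ES} nearly
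coincide. Its proof does not linearize in a single weight, which is why no
second moment is needed.

\begin{lemma}\label{lem:sandwich}
Assume \eqref{eq:B}. Let $\varphi(u)=\theta u^{-1}+(1-\theta)u^{-2}$ with
$\theta\in[0,1]$. Put $Y=\varphi(A_{K-1})$ and
$\Delta=(K-1)\V[\varphi(1+(W-1)/b)]$. Then
\[
1\le\E Y\le(1+C_0D_K)^{1/3},\qquad
\Delta\le(K-1)\V\big(\E[Y\mid W_1]\big)\le\V(Y)\le(1+C_0D_K)\Delta .
\]
\end{lemma}

\begin{proof}
The bounds on $\E Y$ follow from Jensen's inequality and
Lemma~\ref{lem:inverse}(b). Write $A=A_{K-2}$, so that
$Y=\varphi((cA+W_{K-1})/b)$. For $0\le x\le y$, define
\[
\delta_A(x,y)=\varphi\Big(\frac{cA+x}{b}\Big)-\varphi\Big(\frac{cA+y}{b}\Big)
=\frac1b\int_x^y|\varphi'|\Big(\frac{cA+u}{b}\Big)du,
\]
and extend it symmetrically in $(x,y)$. Let $\delta_1$ be the same function with
$A$ replaced by $1$. As $|\varphi'|(u)=\theta u^{-2}+2(1-\theta)u^{-3}$ is convex,
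\begin{equation}\label{eq:low}
\E\,\delta_A(x,y)\ge\delta_1(x,y)\ge0 .
\end{equation}
The ratio $\xi_u=(cA+u)/(c+u)$ is a convex combination of $A$ and $1$ with
non-random coefficients. Hence $\E\xi_u^{-6}\le1+C_0D_K$, and then also
$\E\xi_u^{-4}\le1+C_0D_K$. Applying Minkowski's inequality to the two terms of
$|\varphi'|$ and to the integral over $u$ gives
\begin{equation}\label{eq:up}
\E\,\delta_A(x,y)^2\le(1+C_0D_K)\,\delta_1(x,y)^2 .
\end{equation}
Let $W,W'$ be independent copies of the weight, independent of $A$. Then
\begin{align*}
\Delta/(K-1)&=\tfrac12\E\,\delta_1(W,W')^2,\\
\V\big(\E[Y\mid W_{K-1}]\big)
&=\tfrac12\E\big[\big(\E[\delta_A(W,W')\mid W,W']\big)^2\big],\\
\E\,\V(Y\mid W_1,\dots,W_{K-2})&=\tfrac12\E\,\delta_A(W,W')^2 .
\end{align*}
Now use \eqref{eq:ES}, \eqref{eq:low}, \eqref{eq:up} and the symmetry of $Y$ in
the weights.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

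The variable \eqref{eq:g} is a non-zero constant multiple of $Y=A_{K-1}^{-2}$.
Thus $\SNR^2=M(\E Y)^2/\V(Y)$, and Lemma~\ref{lem:sandwich} with $\theta=0$ gives
\eqref{eq:main}. Next, $1+(W-1)/b=(c/b)(1+W/c)$, so
\begin{equation}\label{eq:Delta}
\Delta_K(z)=(K-1)(b/c)^4\,\V[\eta(W/c)].
\end{equation}
This variance is at most $4\chi^2/c^2$ by the Lipschitz property, and at most
$4\E W^\gamma/c^\gamma$ by \eqref{eq:eta}. For $K\ge160$ we have
$b/c\le159/158$ and $K/c\le160/158$, which gives the last claim. \qed

\subsection{Proof of Corollary \ref{cor:fixed}}

(i) The equivalence follows from \eqref{eq:main} and $D_K\to0$. By
\eqref{eq:Delta}, $\Delta_K\sim K\V[\eta(W/c)]$, where $c\sim K$. Moreover,
$c\,\E\eta(W/c)^2\le2\E[W\eta(W/c)]\to0$ by dominated convergence. Hence
$\Delta_K\to0$.

(ii) By concavity, $c\,\eta(W/c)$ increases to $2W$ as $c\to\infty$. By monotone
convergence, its first two moments tend to $2$ and $4\E W^2$. Hence
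$K\Delta_K\to4\chi^2$, also when this limit is infinite.

(iii) The last claim of Theorem~\ref{thm:main} shows that the lower limit is at
least the stated value. For $\gamma_*\ge2$, the reverse inequality follows from
(ii). Let $\gamma_*<2$, and suppose that the lower limit is larger. Then
$\Delta_K=O(K^{1-\gamma})$ for some $\gamma\in(\gamma_*,2)$. Since
$\E\eta(W/c)\le2/c$, it follows that
\[
\tfrac9{16}\PP(W>c)\le\E\eta(W/c)^2=O(c^{-\gamma}).
\]
As $c$ runs through a sequence with unit spacing, $\E W^{\gamma'}<\infty$ for all
$1\le\gamma'<\gamma$. This contradicts the definition of $\gamma_*$.

(iv) Write $\overline F(u)=\PP(W>u)$. Since $(\eta^2)'(u)=4u(2+u)(1+u)^{-5}$,
\[
\E\eta(W/c)^2=\int_0^\infty\frac{4u(2+u)}{(1+u)^5}\,\overline F(cu)\,du .
\]
Fix $0<\epsilon<2-\gamma$. Potter's bound \citep[Theorem~1.5.6]{BGT} provides
$u_0$ such that
$\overline F(cu)/\overline F(c)\le2\max(u^{-\gamma-\epsilon},u^{-\gamma+\epsilon})$
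whenever $c,cu\ge u_0$. The range $u<u_0/c$ contributes
$O(c^{-2})=o(\overline F(c))$, and so does $(\E\eta(W/c))^2$. By dominated
convergence and two beta integrals,
\begin{align*}
\frac{\V[\eta(W/c)]}{\overline F(c)}\to
\int_0^\infty\frac{8u^{1-\gamma}+4u^{2-\gamma}}{(1+u)^5}du
&=\frac{8\Gamma(2-\gamma)\Gamma(3+\gamma)+4\Gamma(3-\gamma)\Gamma(2+\gamma)}{24}\\
&=\frac{(6+\gamma)\Gamma(2-\gamma)\Gamma(2+\gamma)}{6}.
\end{align*}
Finally, $\overline F(c)\sim\overline F(K)$. \qed

\subsection{Proof of Proposition \ref{prop:optimal}}

Regard $Y=A_{K-1}^{-2}$ as a fixed bounded function of $K-1$ draws. After
multiplying $U$ by a constant, $\E_{q'}U=\E_{q'}Y$ for all admissible $q'$. Put
$\psi(y)=\E_q[Y\mid z_1=y]-\E_qY$ and $\zeta=\E_q\psi^2$. The function $\psi$ is
bounded and centered, so $q'=(1+\epsilon\psi)q$ is admissible for small
$|\epsilon|$. Both expectations are then polynomials in $\epsilon$. Comparing
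their linear terms gives
\[
\E_q\Big[U\sum_{i=1}^{M(K-1)}\psi(z_i)\Big]=(K-1)\zeta .
\]
By the Cauchy--Schwarz inequality, $\V_q(U)\ge(K-1)\zeta/M$.
Lemma~\ref{lem:sandwich} gives $(K-1)\zeta\ge\Delta_K(z)$ and
$(\E_qU)^2\le1+C_0D_K$. \qed

\subsection{Proof of Theorem \ref{thm:coupled}}

It suffices to take $M=1$. Since $\E[1-\beta(y_i)]=\tau$, each $z_{ij}$ has
density $\min(q,h)+(q-h)_+=q$. For fixed $j$, these variables are independent.
Each summand of the estimator therefore has the law of \eqref{eq:g}. This proves
unbiasedness and, by convexity, the variance comparison.

Assume now that $\rho<\infty$. Let $\mathcal P$ be the pool of independent pairs
$(y_i,y_i')$. Take $W_i=W(z_{i1})$, and define $T_j$, $A_j$ and $Y=A_{K-1}^{-2}$
from these weights. Their conditional means are
\[
\mu_i:=\E[W_i\mid\mathcal P]=\beta(y_i)W(y_i)+\{1-\beta(y_i)\}W(y_i').
\]
Using $\E\{1-\beta(y_i)\}^2\le\tau$, we get
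\begin{equation}\label{eq:mu}
\E\mu_i^2\le2\int\{h\beta^2+(q-h)_+\}W^2=2\rho ,
\end{equation}
because the integrand is $\pi^2/q$ where $q>h$ and $\pi^2/h$ where $0<q\le h$.

Put $F=\E[Y\mid\mathcal P]$, $Y^-=b^2(v+T_{K-2})^{-2}$ and
$F^-=\E[Y^-\mid\mathcal P]$. The variable $F^-$ does not depend on the last pair,
and
\[
0\le Y^--Y\le2b^2c^{-3}A_{K-2}^{-3}W_{K-1}.
\]
Given $\mathcal P$, the weights are independent, so
\[
0\le F^--F\le2b^2c^{-3}\,\E[A_{K-2}^{-3}\mid\mathcal P]\ \mu_{K-1}.
\]
The last two factors depend on different pairs and are thus independent. Apply
\eqref{eq:ES} to the pairs, and use Jensen's inequality,
Lemma~\ref{lem:inverse}(b) and \eqref{eq:mu}. As $K\ge160$, this gives
\[
\V(F)\le8\rho\,(K-1)b^4c^{-6}(1+C_0D_K)\le9\rho\,(1+C_0D_K)/K .
\]
The $K$ batches are i.i.d.\ given $\mathcal P$. The average of the $K$
corresponding copies of $Y$ therefore has variance at most $\V(F)+\V(Y)/K$. By
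\eqref{eq:Delta} and $\V[\eta(W/c)]\le\E\eta(W/c)\le2/c$, we have
$\Delta_K(z)\le3$. Lemma~\ref{lem:sandwich} then gives $\V(Y)\le3(1+C_0D_K)$ and
$\E Y\ge1$, and the result follows. \qed

\subsection{Proof of Theorem \ref{thm:bw}}

Take $M=1$. In this proof, $C$ denotes a positive constant that may depend on
$\pi$ and $q$, but not on $K$ or $z$. The assumptions give $\rho<\infty$ and
\[
\|\nabla\log W(z)\|\le C\langle z\rangle^k,\qquad
|\log W(z)|+\|f(z)\|\le C\langle z\rangle^{k+1},\qquad
1/\nu(z)\le C\langle z\rangle^{d+1}.
\]
Let $K$ be so large that \eqref{eq:B} holds with $W(z)$ replaced by $1$.
Lemma~\ref{lem:inverse} then applies to every $v\ge1$. We compare both the noise
and the signal with
\[
I_K=\int q\,\ell_K\ge1,\qquad\text{where}\quad
\ell_K(z)=\min\{\max(W(z),1),K\}^2 .
\]

\emph{Step 1: an identity for the gradient.}
Define
\[
\Psi_K(v)=K^2\int_1^v\Phi_K(u)\frac{du}{u},\qquad
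H(z)=\big(s(z),\ s(z)s(z)^\top-\Sigma^{-1}\big).
\]
Then $K^2G_K=\nabla(\Psi_K\circ W)$. For fixed $K$, the $C^1$ function
$\Psi_K\circ W$ and its gradient grow at most polynomially, since
$0\le\Phi_K\le1$. Gaussian integration by parts in \eqref{eq:bw} gives
\begin{equation}\label{eq:stein}
K^2(a_*,S_*)=\E[\Psi_K(W)H(Z)].
\end{equation}
In particular, $S_*$ is symmetric, so $(a_*,S_*)=\E[\Phi_K(W)f(Z)]$. Each
$t_j/p(x)$ has the law of $T_{K-1}$ and is independent of $u_j$. Hence
\eqref{eq:bwest} is unbiased.

\emph{Step 2: the noise.}
Use the notation of the preceding proof. For $v=W(z)$, put $\bar v=\max(v,1)$ and
\[
X(z)=\Big(\frac{v}{v+T_{K-1}}\Big)^2,\qquad
X^-(z)=\Big(\frac{v}{v+T_{K-2}}\Big)^2,\qquad F(z)=\E[X(z)\mid\mathcal P].
\]
Both $X$ and $X^-$ increase with $v$, and
$\bar v^2/(\bar v+K)^2\le\ell_K(z)/K^2$. Lemma~\ref{lem:inverse}(a), applied at
$\bar v$, therefore gives
\begin{equation}\label{eq:X}
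\E X(z)^2\le C\ell_K(z)^2/K^4 .
\end{equation}
By \eqref{eq:eta} and the inequality $\min(1,x/y)\le(1+x)/(1+y)$,
\[
0\le X^-(z)-X(z)=X^-(z)\,\eta\Big(\frac{W_{K-1}}{v+T_{K-2}}\Big)
\le\frac{\bar v^2(1+2W_{K-1})}{(\bar v+T_{K-2})^3}.
\]
Condition on $\mathcal P$ and apply \eqref{eq:ES} to the pairs, as in the
preceding proof. By \eqref{eq:mu} and Lemma~\ref{lem:inverse}(a),
\begin{equation}\label{eq:F}
\V(F(z))\le K\,\E(1+2\mu_1)^2\ \bar v^4\,\E(\bar v+T_{K-2})^{-6}
\le C\ell_K(z)^2/K^5 .
\end{equation}
Given $\mathcal P$, the summands of \eqref{eq:bwest} are i.i.d.\ with mean
$\int qFf$. Let $V_K$ be the mean squared error of \eqref{eq:bwest}. The law of
total variance and Minkowski's inequality give
\[
V_K\le\Big(\int q\,\|f\|\sqrt{\V(F)}\Big)^2
+\frac1K\int\frac{q^2}{\nu}\|f\|^2\,\E X^2
\le\frac{C}{K^5}\int\frac{(q\ell_K)^2\|f\|^2}{\nu}.
\]
The last step uses \eqref{eq:X}, \eqref{eq:F} and the Cauchy--Schwarz inequality.

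The function $\frac12\log\ell_K$ is $\log W$ clipped to $[0,\log K]$. Hence
$\log(q\ell_K)$ varies by at most $C$ on the ball with center $z$ and radius
$\langle z\rangle^{-k}$. Integrating $q\ell_K$ over this ball shows that
$q(z)\ell_K(z)\le CI_K\langle z\rangle^{kd}$. As $kd+2(k+1)+(d+1)=t$,
\[
V_K\le\frac{CI_K}{K^5}\int q(z)\ell_K(z)\langle z\rangle^t\,dz .
\]
Since $\ell_K\le K^2$ and $q$ is Gaussian, the region $\|z\|>C\sqrt{\log K}$
contributes at most one to this integral when $C$ is large enough. Therefore
\begin{equation}\label{eq:noise}
V_K\le CI_K^2K^{-5}(\log K)^{t/2}.
\end{equation}
If $\E W^{2+\epsilon}<\infty$, the integral is bounded in $K$ by H\"older's
inequality, and \eqref{eq:noise} holds without the logarithm.

\emph{Step 3: the signal.}
In view of \eqref{eq:noise}, it remains to prove that, for all large $K$,
\begin{equation}\label{eq:signal}
K^2\|(a_*,S_*)\|\ge I_K/C .
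\end{equation}
By Lemma~\ref{lem:inverse}(a), $K^2\Phi_K(u)\le25u^2+K^2e^{-K/(20L)}\le25u^2+1$
for all $u>0$ once $K$ is large. By Lemma~\ref{lem:sandwich},
$K^2\Phi_K(u)\to u^2$ for each $u>0$. By Jensen's inequality,
$K^2\Phi_K(u)\ge u^2/4$ for $u\le K$. Integrating these three statements gives
\begin{gather}
|\Psi_K(v)|\le13(1+v^2)+|\log v|,\qquad \Psi_K(v)\to(v^2-1)/2,\label{eq:psi1}\\
\Psi_K(W(z))\ge(\ell_K(z)-1)/8\quad\text{if }W(z)\ge1.\label{eq:psi2}
\end{gather}
Put $Q=(Z-m)^\top\Sigma^{-1}(Z-m)$. There are two cases.

Suppose first that $\E[W^2(1+Q)]<\infty$. Then $I_K$ is bounded. By
\eqref{eq:stein}, \eqref{eq:psi1}, dominated convergence and $\E H(Z)=0$,
\[
K^2(a_*,S_*)\to\tfrac12\E[W^2H(Z)].
\]
So \eqref{eq:signal} holds unless this limit is zero. If it is zero, the
probability density $\widetilde\pi\propto\pi^2/q$ has mean $m$ and covariance
$\Sigma$. For another Gaussian $q'$, the function $\log(q/q')$ is quadratic, so it
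has the same mean under $\widetilde\pi$ as under $q$. By Jensen's inequality,
\[
\int\frac{\pi^2}{q'}=\E_{\widetilde\pi}\Big[\frac q{q'}\Big]\int\frac{\pi^2}{q}
\ge e^{\KL(q\|q')}\int\frac{\pi^2}{q}>\int\frac{\pi^2}{q}.
\]
Then $q$ is $\chi^2$-optimal, which was excluded. (This step reflects the
convexity of $\chi^2$ over exponential families noted by \citealp{Ryu2014}.)

Suppose next that $\E[W^2(1+Q)]=\infty$. The function $W$ is bounded away from
$0$ and $\infty$ on the compact set $\{Q\le2d\}$. By monotone convergence,
\[
J_K:=\E\big[\ell_K(Z)\,Q\,\mathbf 1\{Q>2d\}\big]\to\infty,
\qquad\text{and}\qquad I_K\le J_K+C .
\]
By \eqref{eq:stein}, $K^2\operatorname{tr}(\Sigma S_*)=\E[\Psi_K(W)(Q-d)]$. By
\eqref{eq:psi1}, the event $\{Q\le2d\}\cup\{W<1\}$ contributes at most $C$ to
this expectation in absolute value. On its complement, \eqref{eq:psi2} applies
and $Q-d\ge Q/2$. Since $\ell_K=1$ where $W<1$, we obtain, for all large $K$,
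\[
K^2\operatorname{tr}(\Sigma S_*)\ge(J_K-d)/16-C\ge I_K/32 .
\]
This proves \eqref{eq:signal} in the second case. \qed

\subsection{Proof of Proposition \ref{prop:gauss}}

Here $W=\sigma\exp\{\xi^2/(2\gamma)\}$, where $\xi=Z/\sigma$ is standard normal.
Hence $\PP(W>K)=K^{-\gamma+o(1)}$, and $\E[(1+Z^2)W^{\gamma'}]<\infty$ for
$0<\gamma'<\gamma$.

Let $U_i$ denote either $\widehat S_i$ or $\omega_i^2z_i^2$. Then
$0\le U_i\le C(1+z_i^2)\omega_i^2$. For $0<\gamma'<\min(\gamma,2)$, the bound
\eqref{eq:X} gives
\[
\E[\omega_K^2\mid z_K]\le C\ell_K(z_K)/K^2\le C\{\max(W_K,1)/K\}^{\gamma'}.
\]
Thus $\E U_K\le K^{-\min(\gamma,2)+o(1)}$. By Markov's inequality, the event
$\{W_K>K,\ T_{K-1}\le2K\}$ has probability at least $\PP(W>K)/2$. On this event,
$\omega_K\ge1/3$, and $z_K^2\ge1$ when $K$ is large. Hence
$\E U_K^2\ge K^{-\gamma+o(1)}$, and
\[
1+\SNR(U_K)^{-2}=\frac{\E U_K^2}{(\E U_K)^2}\ge K^{\min(\gamma,4-\gamma)+o(1)}.
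\]
The $U_i$ are non-negative and identically distributed, so
$\E(\sum_iU_i)^2\ge K\E U_K^2$. Therefore
\[
1+\SNR\Big(\sum_iU_i\Big)^{-2}\ge K^{\min(\gamma-1,3-\gamma)+o(1)}.
\]
The two exponents are positive when $\sigma^2<3/4$ and $\sigma^2<2/3$,
respectively. \qed

\subsection{Proof of Corollary \ref{cor:dim}}

The function $\Lambda$ is smooth and strictly convex near $[1,2]$, with
$\Lambda(1)=0$ and $\Lambda'(1)=\KL(\pi_1\|q_1)>0$. Under $\pi$, the law of large
numbers gives $d^{-1}\log W\to\Lambda'(1)$ in probability. Hence
$L\le e^{d\Lambda'(1)+o(d)}$. Since $\log(e+K/v)=O(d)$, condition \eqref{eq:B}
holds for large $d$. Also $K/2\le c\le2K$.

Let $\gamma$ minimize $\Lambda(\gamma)-\gamma\kappa$ over $[1,2]$. Either
$1<\gamma<2$ and $\Lambda'(\gamma)=\kappa$, or $\gamma=2$ and
$\Lambda'(2)\le\kappa$. Write $\E_\gamma$ for expectation under the product
density proportional to $W^\gamma q$. Then
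\[
\E\min(1,W/K)^2=e^{d\Lambda(\gamma)}K^{-\gamma}\,
\E_\gamma\big[\min(1,W/K)^2(W/K)^{-\gamma}\big].
\]
The variable in brackets is at most one. Under the tilted law,
$d^{-1}\log(W/K)\to\Lambda'(\gamma)-\kappa$ in probability. In both cases, for
every $\epsilon>0$, the variable in brackets therefore exceeds $e^{-\epsilon d}$
with probability tending to one. By \eqref{eq:eta},
\[
\E\eta(W/c)^2=e^{d\{\Lambda(\gamma)-\gamma\kappa\}+o(d)}.
\]
Since $\Lambda(\gamma)-\gamma\kappa>-2\kappa$, the term
$(\E\eta(W/c))^2\le4/c^2$ is negligible. The limit now follows from
\eqref{eq:Delta}, \eqref{eq:main} and $D_K\le2$. It is positive because
$\kappa>\Lambda'(1)$. \qed

\subsection{Proof of Theorem \ref{thm:vr}}

The two lemmas use only that the weights are i.i.d., non-negative and of mean
one, so they apply to $W_\alpha$. With these weights,
$\omega=(v/b)A_{K-1}^{-1}$. Hence $\alpha\omega+(1-\alpha)\omega^2$ is a constant
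multiple of $\varphi_\theta(A_{K-1})$, and Lemma~\ref{lem:sandwich} gives the
finite-$K$ bounds.

In a fixed model, $\theta\to1$. For $x,y\ge0$, the quantity
\[
b\,\big|\varphi_\theta(1+(x-1)/b)-\varphi_\theta(1+(y-1)/b)\big|
\]
tends to $|x-y|$, and it is at most $3|x-y|$ when $K\ge160$. Evaluate its square
at two independent copies of $W_\alpha$ and take expectations. This gives
\[
b^2\,\V[\varphi_\theta(1+(W_\alpha-1)/b)]\to\V(W_\alpha),
\]
by dominated convergence if the limit is finite, and by Fatou's lemma otherwise.
Since $b\sim K$, the stated limit follows. Finally, $\E w<\infty$ implies
$\E w^{2(1-\alpha)}<\infty$ for $\alpha\ge1/2$. \qed

\end{document}
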